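\documentclass[onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}

\begin{document}
\title{The Near-Minimax Optimality Gap of Flexible Aggregation for Every Client Schedule Under the Polyak--{\L}ojasiewicz Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In wireless federated learning (FL), the selected clients and their numbers of local iterations change from round to round. Hu \emph{et al.} stated a bound on the resulting optimality gap under the Polyak--{\L}ojasiewicz (PL) condition. This paper replaces it with upper and lower bounds that hold for every schedule. We define a clock that advances whenever a weighted age of the clients' information is at most one. An online aggregation rule driven by this clock has expected last-iterate gap at most $2\Theta e^{-S/(40\kappa)}$, where $\Theta$ bounds the initial gap, $\kappa$ is the condition number, and $S$ is the final reading of the clock. The bound accounts for gradient noise, stale uploads and absent clients, without a delay bound or a participation model. For ill-conditioned heterogeneous problems with bounded variance and no dominant client, the same formula is a lower bound for all randomized algorithms, including those that take local steps and know the schedule in advance. The parameters of the two bounds differ by constants and by logarithms of the smallest client weight. Consequences include a linear rate governed by typical rather than worst-case staleness, and a near-optimal deterministic selection rule for a given number of subchannels.
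\end{abstract}

\section{Introduction}

FL trains a common model from data that remain on the clients. Over an orthogonal frequency division multiple-access (OFDMA) uplink, fading decides which clients can upload in a round, and the time left after transmission decides how many mini-batches each can process. Flexible aggregation \cite{ruan} accepts these unequal amounts of work. The server therefore faces an irregular \emph{schedule}: in round $\tau$, client $m$ has a selection indicator $\zeta_m^\tau\in\{0,1\}$ and an iteration count $I_m^\tau$. Comparing schedules requires knowing what accuracy each one permits.

Hu \emph{et al.} \cite[Theorem 1]{hu} address this question for their OFDMA-F$^2$L scheme. They consider $L_c$-smooth losses, a PL constant $\rho$, and stochastic gradients with second moment at most $\kappa_1+\kappa_2\|\nabla F\|^2$. Their bound is
\begin{equation}\label{eq:hu}
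F(\omega^\tau)-F^*\le(1-2\rho\phi_2)^\tau\Theta+\phi_1\frac{1-(1-2\rho\phi_2)^\tau}{2\rho\phi_2},
\end{equation}
where $\phi_1=\eta^2L_cA^2\kappa_1V/2$, $\phi_2=\eta-\eta^2L_cA^2\kappa_2V/2$ and $V=\sum_m\zeta_m^\tau p_m^2/I_m^\tau$. Here $\eta$ is the learning rate, $A$ bounds the iteration counts, and $p_m$ is the data share of client $m$. This bound sees the schedule only through the variance $V$ of one round. It assigns no cost to an absent client and no value to earlier uploads. We determine how the whole schedule enters.

\subsection{Related Work}

The quantity $V$ is the variance of normalized averaging \cite{ruan,nova}. With full participation and variance bound $\sigma_1$, the PL analysis of stochastic gradient descent \cite{karimi,khaled} gives a noise term of order $\kappa\sigma_1V/(\rho G)$ after $G$ rounds. For a single oracle, the linear rate and the noise term are known to be optimal \cite{yue,masiha,ou}. These lower bounds do not involve a schedule.

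Partial participation has been analyzed through a windowed heterogeneity measure \cite{wangji}, for cyclic patterns under PL \cite{cho}, and with exact linear convergence for random patterns \cite{ying}. Stored gradients stand in for absent clients in \cite{blatt,mifa}, and \cite{wu} adapts the step size to the largest current delay. Age has served as a scheduling metric in FL \cite{yang}. Client-specific windows appear, in a different model, in \cite{dorn}.

The closest work is by Tyurin \cite{tyurin}, who describes time complexity under arbitrary computation dynamics by a recursion. For heterogeneous data it is attained, up to logarithms, by Malenia SGD \cite{malenia}; see \cite{bridge,rescaled} for later developments. That method waits for every client before each step, and the nonconvex lower bound requires smoothness of the global loss only. In \cite{hu}, every local loss is smooth. The gradient of a client with small weight then stays useful for many steps, as in gradient sliding \cite{lan}, and waiting is no longer optimal. Table~\ref{tab} summarizes the comparison.

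\begin{table}[t]
\centering
\caption{Closest results and what this paper adds}\label{tab}
\begin{tabular}{|c|p{6.2cm}|p{7.4cm}|}\hline
Work & Result & This paper\\ \hline\hline
\cite{hu} & PL bound in terms of one round's variance & Bound in terms of the whole schedule, with a converse\\ \hline
\cite{yue,masiha,ou} & PL lower bounds for one oracle & PL lower bound for each federated schedule\\ \hline
\cite{wu} & Linear rate set by the stalest client & Linear rate set by the weighted mean staleness\\ \hline
\cite{tyurin,malenia} & Arbitrary dynamics, waiting for all clients & Up to order $M$ times fewer rounds with $M$ smooth clients\\ \hline
\end{tabular}
\end{table}

\subsection{Contribution and Organization}

\begin{itemize}
\item We give an online aggregation rule and bound its last-iterate gap for every schedule, under assumptions implied by those of \cite{hu} (Theorem~\ref{th:up}). The rule differs from that of \cite{hu}: clients evaluate gradients at the broadcast model, and the server keeps recent uploads.
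\item We prove a lower bound of the same form for every schedule and every randomized algorithm, in the parameter range of Theorem~\ref{th:low}. No logarithm of the horizon, the accuracy or the condition number is lost.
\item We evaluate the bounds for unequal workloads, outages, departing clients and a limited number of subchannels.
\end{itemize}

Sections~\ref{s:model} and~\ref{s:prob} give the model and the problem. Section~\ref{s:conv} contains the two theorems and their corollaries. Section~\ref{s:sel} treats client selection, and Section~\ref{s:con} concludes. The theorems are proved in the appendices.

\section{System Model}\label{s:model}

A server and $M$ clients minimize $F=\sum_mp_mF_m$, where $p_m>0$ and $\sum_mp_m=1$. Write $F^*=\inf F$, $p(\cS)=\sum_{m\in\cS}p_m$, and
\[
p_{\min}=\min_mp_m,\qquad \Lambda=1+\ln(1/p_{\min}).
\]
For equal data shares, $\Lambda=1+\ln M$.

Training lasts $G\ge1$ rounds. In round $\tau$, client $m$ makes $\zeta_m^\tau I_m^\tau$ \emph{queries}. A query at $\omega$ returns a stochastic gradient $g_m(\omega;\xi)$, with a fresh independent sample $\xi$. The air interface enters only through the schedule $(\zeta_m^\tau I_m^\tau)_{m,\tau}$, which is any fixed array of nonnegative integers. The upper bound also applies, by conditioning, to random schedules independent of the samples.

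An \emph{algorithm} chooses each query point from shared randomness, all answers of earlier rounds, and the querying client's earlier answers in the current round. After round $G$ it outputs a model $\hat\omega$. This class includes local training, control variates, momentum and the scheme of \cite{hu}.

\section{Problem Statement}\label{s:prob}

For each schedule, we seek the smallest worst-case value of $\E F(\hat\omega)-F^*$ that an algorithm can achieve.

Read as a statement about the loss of all clients, \eqref{eq:hu} cannot hold for every schedule. Take $p_1=p_2=1/2$, $F_1=\omega^2/2$, $F_2=(\omega\pm1)^2/2$, exact gradients and $A=1$, and never select client~2. The assumptions hold with $L_c=\rho=1$, $\kappa_1=1/2$ and $\kappa_2=2$. The output is independent of the sign, so its expected gap is at least $1/8$ for one sign. Yet for $\eta\le1$, the right side of \eqref{eq:hu} tends to $\eta/(32-8\eta)\le1/24$. A valid bound must therefore account for missing information as well as noise.

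\section{Convergence Analysis}\label{s:conv}

\subsection{Definitions and Assumptions}

\begin{assumption}\label{as}
For all $m$ and $\omega$:
\begin{enumerate}
\item $\nabla F_m$ is $L_c$-Lipschitz;
\item $\|\nabla F(\omega)\|^2\ge2\rho(F(\omega)-F^*)$, and $\kappa:=L_c/\rho\ge1$;
\item $\|\nabla F_m(\omega)\|^2\le\kappa_1+\kappa_2\|\nabla F(\omega)\|^2$, where $\kappa_1\in[0,\infty]$ and $\kappa_2\ge1$;
\item $\E g_m(\omega;\xi)=\nabla F_m(\omega)$ and $\E\|g_m(\omega;\xi)-\nabla F_m(\omega)\|^2\le\sigma_1+\sigma_2\|\nabla F(\omega)\|^2$;
\item the initial model $\omega_0=0$ satisfies $F(\omega_0)-F^*\le\Theta$, where $\Theta>0$.
\end{enumerate}
\end{assumption}

For unbiased gradients, the second-moment condition of \cite{hu} implies 3) and 4) with $\sigma_i=\kappa_i$. The value $\kappa_1=\infty$ allows arbitrary heterogeneity. Convexity is not assumed.

\begin{definition}[Clock]\label{def}
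Fix $H\ge1$ and $\lambda>0$. For integers $s$, let
\[
\Delta_s=\Theta e^{-s/H},\qquad b_s=\sqrt{\lambda\Big(\kappa_2+\frac{\kappa_1}{\rho\Delta_s}\Big)},\qquad v_s=\frac{\lambda\sigma_1}{\rho\Delta_s}.
\]
The clock reads $0$ in round $1$. At the end of a round with reading $s$, let $n_m(r)$ count the queries made so far by client $m$ in rounds with readings in $[s-r,s]$. The \emph{effective age} of client $m$ is
\begin{equation}\label{eq:age}
a_m=\min\Big\{b_s,\ \min_r\Big[r+\frac{p_m\big(v_s+\lambda\sigma_2(r+1)^2\big)}{n_m(r)}\Big]\Big\}.
\end{equation}
The inner minimum is over integers $0\le r\le H$ with $n_m(r)>0$, and is infinite if there are none. The clock advances to $s+1$ if
\begin{equation}\label{eq:test}
\sum_mp_ma_m\le1,
\end{equation}
and otherwise stays at $s$. Let $S$ be the number of advances in $G$ rounds, and define
\[
\cE(H,\lambda)=\Theta e^{-S/H}.
\]
\end{definition}

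In \eqref{eq:age}, $r$ is the cost of staleness, the fraction is the cost of noise, and $b_s$ is the cost of leaving the client out. The clock depends only on the constants and on the schedule so far.

\medskip
\noindent\textbf{Algorithm 1 (clocked aggregation).} Set $H=40\kappa$, $\lambda=80$ and $\eta=1/(10L_c)$. A round with reading $s$ proceeds as follows.
\begin{enumerate}
\item Each selected client evaluates its stochastic gradients at $\omega_s$ and uploads their sum.
\item If \eqref{eq:test} fails, the model is unchanged.
\item If \eqref{eq:test} holds, let $\cU=\{m:a_m<b_s\}$. For $m\in\cU$, let $r_m$ be the least minimizer in \eqref{eq:age}, and let $\bar g_m$ be the average of the $n_m(r_m)$ gradients in that window. The server sets
\[
\hat g_s=\sum_{m\in\cU}p_m\bar g_m,\qquad \omega_{s+1}=\omega_s-\eta\hat g_s.
\]
\end{enumerate}
The output is the current model $\omega_S$. As in \cite{hu}, a selected client uploads one vector per round. Since \eqref{eq:test} forces $r_m\le1/p_m$, the server needs at most $1+\min\{H,1/p_m\}$ stored vectors for client $m$.

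\subsection{Convergence Bounds}

\begin{theorem}\label{th:up}
Under Assumption~\ref{as}, for every schedule and every $G$, Algorithm~1 satisfies
\[
\E F(\hat\omega)-F^*\le2\,\cE(40\kappa,\,80).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:up}.\end{proof}

\begin{theorem}\label{th:low}
There is an absolute constant $c>0$ with the following property. Let $\sigma_2=0$, $\kappa_2\ge1/c$, $\kappa\ge1/(cp_{\min})$ and $\max_mp_m\le2/3$. For every schedule there is a dimension in which every algorithm, on some instance satisfying Assumption~\ref{as}, has
\[
\E F(\hat\omega)-F^*\ge c\,\cE\big(c\kappa/\Lambda,\ c/\Lambda^2\big).
\]
\end{theorem}
\begin{proof}See Appendix~\ref{ap:low}.\end{proof}

The two bounds are the same function of the schedule. The condition number is rescaled by $O(\Lambda)$, and the noise and heterogeneity constants by $O(\Lambda^2)$. This is the sense in which Algorithm~1 is near-minimax. It is not a bound on the ratio of the two gaps, because $H$ appears in an exponent.

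The next lemma makes $S$ easy to bound from below.

\begin{lemma}\label{le:cmp}
Suppose a reference clock advances at the ends of the rounds in a set $\mathcal T$, and that \eqref{eq:test}, computed from its own readings, holds in each of those rounds. Then $S\ge|\mathcal T|$.
\end{lemma}
\begin{proof}
We show by induction that the true clock is never behind. Only a round of $\mathcal T$ in which both clocks read $s$ needs checking. Any past round with reference reading in $[s-r,s]$ has true reading in $[s-r,s]$. The true counts $n_m(r)$ are thus at least the reference counts, so the true clock also advances.
\end{proof}

We first consider full participation, where a direct comparison with \eqref{eq:hu} is possible.

\begin{corollary}[Unequal workloads]\label{co:full}
Let $\zeta_m^\tau I_m^\tau\ge I_m\ge1$ for all $m,\tau$. Put $V=\sum_mp_m^2/I_m$ and $W=(\sum_mp_m^{3/2}I_m^{-1/2})^2\le V$. For $0<\epsilon\le\Theta/e$, Algorithm~1 has expected gap at most $2\epsilon$ after
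\begin{equation}\label{eq:V}
O\Big(\kappa(1+\sigma_2V)\ln\frac\Theta\epsilon+\frac{\kappa\sigma_1V}{\rho\epsilon}\Big)
\end{equation}
rounds. If $\sigma_2=0$, the same holds after
\begin{equation}\label{eq:W}
O\Big(\kappa\ln\frac\Theta\epsilon+\frac{\sigma_1(\kappa W+V)}{\rho\epsilon}\Big)
\end{equation}
rounds.
\end{corollary}
\begin{proof}
It suffices to make $S_\epsilon=\lceil H\ln(\Theta/\epsilon)\rceil$ advances, and $\sum_{s<S_\epsilon}1/\Delta_s\le(H+1)/\epsilon$. Taking $r=0$ shows that reading $s$ lasts at most $1+V(v_s+\lambda\sigma_2)$ rounds. Summing gives \eqref{eq:V}.

For \eqref{eq:W}, put $W'=W+V/H$. Let a reference clock spend $1+\lfloor16e(H+1)W'v_0\rfloor$ rounds at reading $0$ and $1+\lfloor16eW'v_s\rfloor$ rounds at reading $s\ge1$. Since $v_{s-r}\ge v_s/e$ for $r\le H$, at each advance we have $n_m(r)>0$ and $n_m(r)\ge16(r+1)I_mW'v_s$. Let $x_m=\sqrt{p_m/(16W'I_m)}$ and $r=\lfloor\min\{x_m,H\}\rfloor$. Then
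\[
a_m\le r+\frac{x_m^2}{r+1}\le2x_m+\frac{x_m^2}{H},\qquad \sum_mp_ma_m\le\frac12+\frac1{16}.
\]
Apply Lemma~\ref{le:cmp} and add up the durations.
\end{proof}

Tuning $\eta$ in \eqref{eq:hu} gives \eqref{eq:V} with $\sigma_i=\kappa_i$, with $A^2V$ in place of $V$, and with the logarithm on both terms. Bound \eqref{eq:W} can be much smaller than \eqref{eq:V}. For equal shares, $I_1=1$ and all other $I_m=M^2$, we have $V\ge M^{-2}$ and $W\le4M^{-3}$. The noise term then improves by order $\min\{\kappa,M\}$.

\begin{corollary}[Outages]\label{co:out}
Let $\sigma_1=\sigma_2=0$ and $40\kappa\ge1/p_{\min}$. Let $t_m^\tau$ be the number of rounds since client $m$ last uploaded, equal to $0$ if it uploads in round $\tau$ and to $\infty$ before its first upload. Suppose that $\sum_mp_mt_m^\tau\le\bar t$ in at least half of the rounds, for an integer $\bar t\ge1$. Then, even for $\kappa_1=\infty$, Algorithm~1 satisfies
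\[
F(\hat\omega)-F^*\le2\Theta\exp\Big(-\frac{G}{80\kappa\bar t}\Big).
\]
\end{corollary}
\begin{proof}
Some residue class modulo $\bar t$ contains at least $G/(2\bar t)$ of these rounds. Let a reference clock advance in those. At an advance, the last upload of client $m$ is at most $t_m^\tau/\bar t\le1/p_m\le H$ readings old. Hence $a_m\le t_m^\tau/\bar t$, and Lemma~\ref{le:cmp} applies.
\end{proof}

For example, let clients with equal shares all upload in round~1, and then take turns being in outage for $M$ rounds while the others upload. Here $\bar t=1$, although the largest delay is $M$. A method that waits for all clients makes only $O(1+G/M)$ steps on this schedule.

The next corollary takes the place of the convergence condition in \cite[Proposition~1]{hu}.

\begin{corollary}[Departing clients]\label{co:dep}
In an infinite schedule, let $q$ be the total weight of the clients that upload only finitely often. If $160q^2\kappa_2\le1$, Algorithm~1 satisfies
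\[
\limsup_{G\to\infty}\,\E F(\hat\omega)-F^*\le320q^2\kappa_1/\rho,
\]
where the right side is read as $0$ for $q=0$.
\end{corollary}
\begin{proof}
If $S\to\infty$, the gap tends to zero. If the clock stops at $s$, then $a_m\to0$ for every client that uploads infinitely often. Since \eqref{eq:test} keeps failing, $q>0$ and $qb_s\ge1$. This gives $\Delta_s\le160q^2\kappa_1/\rho$.
\end{proof}

Thresholds and floors of a similar form are known for Byzantine clients \cite{allouah}.

\section{Near-Optimal Client Selection}\label{s:sel}

The two theorems reduce schedule design to making the clock run fast. We carry this out when $K$ subchannels allow any $K$ clients to upload per round. The answer is the square-root rule known from broadcast scheduling \cite{ammar}.

\begin{proposition}
Assume the conditions of Theorem~\ref{th:low}, with $\sigma_1=0$ and $\kappa_1=\infty$. Put $P=\sum_m\sqrt{p_m}$ and $Q=\max\{1,P^2/K\}$.
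\begin{enumerate}
\item Every schedule with at most $K$ uploads per round, with any algorithm, has worst-case expected gap at least $c\Theta\exp(-3\Lambda G/(c\kappa Q))$.
\item Let $T_m$ be the least element of $\{1,2,4,\dots\}$ that is at least $P/(K\sqrt{p_m})$. There is such a schedule in which client $m$ uploads every $T_m$ rounds. For $G\ge2\max_mT_m$, Algorithm~1 has gap at most $2\Theta\exp(-G/(240\kappa Q))$ on it.
\end{enumerate}
\end{proposition}
\begin{proof}
1) Suppose $S\ge1$, and let client $m$ upload $U_m$ times. Since $b_s=\infty$, it uploads at reading $0$. Its uploads split the readings $0,\dots,S-1$ into at most $U_m$ runs. Over a run of length $l$, its effective ages at the advances sum to at least $l(l-1)/2$. Summing \eqref{eq:test} over the advances and using Cauchy--Schwarz twice gives
\[
S\ge\sum_mp_m\Big(\frac{S^2}{2U_m}-\frac S2\Big)\ge\frac{S^2P^2}{2KG}-\frac S2.
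\]
Together with $S\le G$, this yields $S\le3G/Q$ for all $H$ and $\lambda$. Apply Theorem~\ref{th:low}.

2) We have $\sum_m1/T_m\le K$. Place the clients in order of increasing period. When client $m$ is placed, the occupied slots are unions of residue classes modulo $T_m$, with total density below $K$. Some subchannel therefore has a free class. From round $\max_mT_m$ on, $\sum_mp_mt_m^\tau\le\sum_mp_m(T_m-1)\le2Q$. Apply Corollary~\ref{co:out} with $\bar t=\lceil2Q\rceil\le3Q$.
\end{proof}

\section{Conclusion}\label{s:con}

A clock computed from the schedule bounds the PL optimality gap of flexible aggregation from both sides, and one online rule attains the upper bound on all schedules. Three limitations remain. The factors $\Lambda$ and $\Lambda^2$ are not closed. The lower bound does not cover $\sigma_2>0$ sharply, nor nearly identical clients, a dominant client, or condition numbers below order $1/p_{\min}$. Finally, the hard instance depends on the schedule, so gains from randomizing the selection against a fixed instance are not excluded.

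\appendices

\section{Proof of Theorem~\ref{th:up}}\label{ap:up}

We use the one-sided Hardy--Littlewood maximal inequality \cite{hl}: for nonnegative $x_0,\dots,x_{S-1}$, extended by zero to negative indices,
\begin{equation}\label{eq:hl}
\sum_{s=0}^{S}\Big(\sup_{r\ge1}\frac1r\sum_{j=s-r}^{s-1}x_j\Big)^2\le4\sum_{j=0}^{S-1}x_j^2.
\end{equation}
It allows the windows to vary arbitrarily from step to step.

Let $\delta_s=\E F(\omega_s)-F^*$, $\Gamma_s=\E\|\nabla F(\omega_s)\|^2$ and $\mu_s=e^{2s/H}$. Set $\hat g_s=0$ and $\Gamma_s=0$ for $s<0$. All second moments are finite by induction. The sets $\cU$ and the windows $r_m$ depend on $s$ but are deterministic. Sums over $s$ below run over $0\le s<S$.

Since $\eta L_c=1/10$, smoothness gives
\begin{equation}\label{eq:desc}
\delta_{s+1}\le\delta_s-\frac\eta2\Gamma_s-\frac\eta2\cdot\frac9{10}\E\|\hat g_s\|^2+\frac\eta2\E\|\hat g_s-\nabla F(\omega_s)\|^2.
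\end{equation}
Let $\bar h_m$ be the average $\bar g_m$ with each stochastic gradient replaced by the exact gradient at the same point. Then $\hat g_s-\nabla F(\omega_s)=B_s+O_s+Z_s$, where
\[
B_s=\sum_{m\in\cU}p_m(\bar h_m-\nabla F_m(\omega_s)),\quad
O_s=-\sum_{m\notin\cU}p_m\nabla F_m(\omega_s),\quad
Z_s=\sum_{m\in\cU}p_m(\bar g_m-\bar h_m).
\]

\emph{Staleness.} Smoothness of each $F_m$ gives
\[
\|B_s\|\le\frac1{10}\sum_{m\in\cU}p_m\sum_{j=s-r_m}^{s-1}\|\hat g_j\|.
\]
Within a window, $\sqrt{\mu_s}\le e\sqrt{\mu_j}$. By \eqref{eq:test}, $\sum_{m\in\cU}p_mr_m\le1$. Hence $\sqrt{\mu_s}\|B_s\|$ is at most $e/10$ times the supremum in \eqref{eq:hl} for $x_j=\sqrt{\mu_j}\|\hat g_j\|$. On every sample path,
\begin{equation}\label{eq:B}
3\sum_s\mu_s\|B_s\|^2\le\frac{12e^2}{100}\sum_s\mu_s\|\hat g_s\|^2\le\frac9{10}\sum_s\mu_s\|\hat g_s\|^2.
\end{equation}

\emph{Omitted clients.} By \eqref{eq:test}, the clients outside $\cU$ have total weight at most $1/b_s$. If $\kappa_1=\infty$ there are none. In all cases, Assumption~\ref{as}.3 gives
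\[
\E\|O_s\|^2\le(\rho\Delta_s+\Gamma_s)/\lambda.
\]

\emph{Noise.} The errors of the individual queries are martingale differences, and their coefficients in $Z_s$ are deterministic. Therefore
\[
\E\|Z_s\|^2\le\sum_{m\in\cU}\frac{p_m^2}{n_m(r_m)}\Big(\sigma_1+\sigma_2\sum_{k=0}^{r_m}\Gamma_{s-k}\Big)
\le\frac1\lambda\Big(\rho\Delta_s+\sum_{0\le k\le H}\frac{\Gamma_{s-k}}{(k+1)^2}\Big).
\]
The second step uses $1\le(r_m+1)^2/(k+1)^2$ and \eqref{eq:test}. We have $\mu_s\le e^2\mu_{s-k}$ for $k\le H$, and $3(1+e^2\pi^2/6)<40=\lambda/2$. Thus
\begin{equation}\label{eq:OZ}
3\sum_s\mu_s\E\big(\|O_s\|^2+\|Z_s\|^2\big)\le\frac12\sum_s\mu_s\Gamma_s+\frac{6\rho}{80}\sum_s\mu_s\Delta_s.
\end{equation}

Multiply \eqref{eq:desc} by $\mu_s$, sum over $s$, and insert \eqref{eq:B} and \eqref{eq:OZ}. Using $\Gamma_s\ge2\rho\delta_s$ and $\eta\rho=4/H$, we obtain
\[
\sum_s\mu_s\Big(\delta_{s+1}-\Big(1-\frac2H\Big)\delta_s\Big)\le\frac{3\Theta}{20H}\sum_se^{s/H}\le\frac3{20}\Theta e^{S/H}.
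\]
Since $\mu_s(1-2/H)\le\mu_{s-1}$, the left side is at least $\mu_{S-1}\delta_S-\mu_{-1}\delta_0$. As $H\ge40$,
\[
\delta_S\le\Theta e^{-2S/H}+\tfrac3{20}e^{2/H}\Theta e^{-S/H}\le2\Theta e^{-S/H}.
\]
This proves the theorem.

\section{Proof of Theorem~\ref{th:low}}\label{ap:low}

We cut the schedule into epochs, in each of which some set of clients makes too few queries. We then build a chain whose next link can be learned only from that set. Chains that reveal one direction at a time \cite{carmon}, their randomly masked oracles \cite{arjevani}, their division among machines \cite{as}, and geometric scaling for PL \cite{yue,ou} are existing ideas. The construction below adapts the length of each link to the weight of its holders. It also hides each link behind many independent signs, which avoids losing a logarithm of the horizon.

Clients do not communicate within a round. We may therefore list the queries of each round client by client, in any order, and let every query depend on all earlier answers. This only strengthens the algorithm.

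\begin{lemma}\label{le:hard}
There is an absolute $c_0\in(0,1)$ with the following property. Let $\kappa_2\ge4$. Split the list of queries into consecutive, possibly empty, epochs $1,\dots,J$. For each $j$, let $\cS_j$ be a set of clients of weight $q_j>0$ that makes $n_j$ queries in epoch $j$. Let $\varepsilon_j>0$ satisfy $\varepsilon_1^2\le\rho\Theta$, $\varepsilon_{j+1}/\varepsilon_j\in[1/3,1]$, and
\begin{align}
\textstyle\sum_{i\ge j}\varepsilon_i^2/q_i&\le c_0\kappa\varepsilon_j^2,\label{eq:c1}\\
\varepsilon_j^2&\le c_0q_j^2(\kappa_1+\kappa_2\varepsilon_j^2),\label{eq:c2}\\
n_j\varepsilon_j^2&\le c_0q_j^2\sigma_1\label{eq:c3}
\end{align}
for all $j$. Then, in a suitable dimension, every algorithm has expected gap at least $c_0\varepsilon_J^2/\rho$ on some instance satisfying Assumption~\ref{as} with $\sigma_2=0$.
\end{lemma}

\subsection{From the Clock to Epochs}

We first deduce the theorem from the lemma. Take $c=c_0/44$, $H=c\kappa/\Lambda$ and $\lambda=c/\Lambda^2$. Then $H\ge1/(p_{\min}\Lambda)\ge1$. Since $\max_mp_m\le2/3$, the clients can be divided into two groups, each of weight at least $1/3$.

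Build the epochs backwards from round $G$. Let $\tau$ be the last round not yet assigned, and let $s$ be its reading. Each epoch created at this step receives $\varepsilon^2=\rho\Delta_s$.

\emph{Case 1: the clock advances at the end of round $\tau$.} List the queries of the first group before those of the second, and make these two epochs. For each, take $\cS$ to be the other group. Then $n=0$ and $q\ge1/3$. Condition \eqref{eq:c3} is trivial, and \eqref{eq:c2} follows from $\kappa_2\ge44/c_0$.

\emph{Case 2: it does not advance.} Then $\sum_mp_ma_m>1$. Order the clients by decreasing $a_m$, and put $P_m=p_1+\dots+p_m$. Comparison with $\int dx/x$ gives $\sum_mp_m/P_m\le\Lambda$, so $a_m>1/(\Lambda P_m)$ for some $m$. Let $\cS$ consist of the first $m$ clients, and put
\[
q=p(\cS),\qquad a=\frac1{\Lambda q},\qquad r=\lfloor a/2\rfloor\le H.
\]
The new epoch consists of all rounds up to $\tau$ with readings in $[s-r,s]$. Every client in $\cS$ has effective age above $a$. Hence $b_s>a$, which gives \eqref{eq:c2}. Also $n_i(r)\le2p_iv_s/a$ for each $i\in\cS$. Summing gives $n\le2\Lambda q^2v_s$, which implies \eqref{eq:c3}. Finally,
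\begin{equation}\label{eq:charge}
1/q\le2\Lambda(r+1).
\end{equation}

Number the epochs chronologically, and let $s_j$ be the reading used for epoch $j$. Then $0\le s_{j+1}-s_j\le H+1\le2H$, so $\varepsilon_{j+1}/\varepsilon_j\in[1/e,1]$.

To verify \eqref{eq:c1}, charge $6$ to the reading of each Case~1 round, and $2\Lambda$ to each integer in the range $[s-r,s]$ of each Case~2 epoch. Case~1 rounds have distinct readings, and Case~2 ranges are disjoint. Each integer is thus charged at most $8\Lambda$. By \eqref{eq:charge} and the monotonicity of $\Delta_l$,
\[
\sum_{i\ge j}\frac{\varepsilon_i^2}{q_i}\le8\Lambda\sum_{l\ge s_j-H}\rho\Delta_l\le8e\Lambda(H+1)\varepsilon_j^2\le44c\kappa\varepsilon_j^2.
\]
Lemma~\ref{le:hard} now gives the lower bound $c_0\Delta_{s_J}\ge c\Delta_S$. It remains to prove the lemma.

\subsection{The Global Loss}

Below, $C$ denotes absolute constants that do not depend on $c_0$ or on the dimension. Put $\ell=L_c/C_0$. The absolute constant $C_0\ge1$ is chosen large first, and $c_0$ is then chosen small.

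The model consists of $N$ \emph{registers} in $\mathbb R^d$. Register $k$ has a length $R_k$ and a slope $\hat\varepsilon_k$. For epoch $j$, let $R$ be the power of two in $[1/q_j,2/q_j)$, and append registers with lengths
\[
1,2,4,\dots,R,R,\dots,4,2,1,
\]
all with slope $\varepsilon_j$. Denote the two middle ones by $\alpha_j$ and $\beta_j=\alpha_j+1$. After the last epoch, append $\lceil c_0\kappa\rceil$ \emph{tail} registers with length $1$ and slope $\varepsilon_J$. Condition \eqref{eq:c1} implies $c_0\kappa\ge1$ and
\begin{equation}\label{eq:tail}
\sum_{i\ge k}R_i\hat\varepsilon_i^2\le10c_0\kappa\hat\varepsilon_k^2\quad\text{for all }k.
\end{equation}
Set $w_k=R_k\hat\varepsilon_k/\ell$ and $E_k=\hat\varepsilon_kw_k$, so that $E_k/w_k^2=\ell/R_k$. Neighboring values of $w_k$, and of $E_k$, have bounded ratios. Write $\omega=(w_1z_1,\dots,w_Nz_N)$, and let $\nabla_k$ be the gradient in the $k$th block of $\omega$.

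Each register has a \emph{key} $u_k\in\{\pm d^{-1/2}\}^d$. Fix a smooth nonincreasing $h:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[3/2,\infty)$. Put $y_0=1$ and
\[
y_k=h(8\|z_k-u_k\|),\quad \bar y_k=h(4\|z_k-u_k\|),\quad \chi_k=h(\|z_k\|/2),\quad \theta_k=1-(1-\bar y_k)(1-y_{k-1}).
\]
Their gradients and Hessians in $z$ have norm at most $C$. Define
\[
F=\sum_kE_k\Phi_k,\qquad \Phi_k=\tfrac12\|z_k\|^2+\tfrac72-\theta_k\chi_k\big(3+\langle u_k,z_k\rangle\big).
\]
We have $\chi_k(3+\langle u_k,z_k\rangle)\ge0$ and
\[
\tfrac12(\|z_k\|-1)^2\le\Phi_k\le\tfrac12\|z_k\|^2+\tfrac72.
\]
Also $\Phi_k=\frac12\|z_k-u_k\|^2$ when $\theta_k=1$ and $\|z_k\|\le2$. Thus $F^*=0$. Each $\Phi_k$ has a bounded Hessian and involves at most two neighboring registers, so $F$ is $C\ell$-smooth. By \eqref{eq:tail}, $F(0)\le35c_0C_0\varepsilon_1^2/\rho\le\Theta$.

We claim that
\begin{equation}\label{eq:pull}
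\theta_k=1\quad\Longrightarrow\quad\|\nabla_kF\|\ge\tfrac13\hat\varepsilon_k\|z_k-u_k\|.
\end{equation}
At such a point $\nabla\theta_k=0$, because $\theta_k$ is maximal. The contribution of $\Phi_{k+1}$ to $\nabla_kF$ is a nonnegative multiple of $-\nabla y_k$, and hence of $z_k-u_k$. If $\|z_k\|\le2$, the contribution of $\Phi_k$ is $\hat\varepsilon_k(z_k-u_k)$, and the claim follows. If $\|z_k\|>2$, then $\nabla y_k=0$, and the radial derivative of $\Phi_k$ is at least $\|z_k\|-1\ge\frac13\|z_k-u_k\|$. This proves \eqref{eq:pull}.

Let $k^*$ be the first index with $\|z_k-u_k\|>1/8$, or $N+1$ if there is none. Every register $k\le k^*$ has $\theta_k=1$. Since the slopes are nonincreasing, \eqref{eq:pull} gives
\begin{equation}\label{eq:big}
\hat\varepsilon_k\le24\|\nabla F\|\quad\text{for }k^*\le k\le N.
\end{equation}
For $k<k^*$, \eqref{eq:pull} gives $E_k\Phi_k\le C(R_k/\ell)\|\nabla_kF\|^2$. For every $k$ we have $\|\nabla_kF\|\ge\hat\varepsilon_k(\|z_k\|-C)$, and so $E_k\Phi_k\le CE_k+C(R_k/\ell)\|\nabla_kF\|^2$. By \eqref{eq:tail} and \eqref{eq:big},
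\[
F\le C\sum_{k\ge k^*}E_k+\frac{C\max_kR_k}{\ell}\|\nabla F\|^2\le\frac{CC_0c_0}{\rho}\|\nabla F\|^2.
\]
For small $c_0$, the PL inequality therefore holds on the whole space.

\subsection{The Local Losses and Oracles}

Call $\lfloor\log_2w_{\beta_j}\rfloor$ the \emph{class} of epoch $j$. Let $\Pi_j$ be the product of $1-\bar y_{\alpha_i}$ over all $i>j$ in the class of $j$. For $u\in\mathbb R^d$, define
\[
f_j(\omega;u)=-E_{\beta_j}\,y_{\alpha_j}(1-\bar y_{\beta_j})\,\Pi_j\,\chi_{\beta_j}\langle u,z_{\beta_j}\rangle.
\]
The cutoffs use the true keys, so this function is linear in $u$. Write $f_j=f_j(\cdot\,;u_{\beta_j})$ and set
\[
F_m=F+\sum_j\Big(\frac{\mathbf 1\{m\in\cS_j\}}{q_j}-1\Big)f_j.
\]
Then $\sum_mp_mF_m=F$.

Any product $\prod_k(1-\bar y_k)$ over distinct registers has gradient and Hessian in $z$ bounded by $C$, whatever the number of factors. Indeed, $\|\nabla\bar y_k\|^2\le C\bar y_k$, since $\bar y_k$ is nonnegative with bounded Hessian. The squared norm of the gradient, and the squared Frobenius norm of the off-diagonal Hessian blocks, are therefore at most
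\[
C\sum_k\bar y_k\prod_{l\ne k}(1-\bar y_l)\qquad\text{and}\qquad C\sum_{k<k'}\bar y_k\bar y_{k'}\prod_{l\ne k,k'}(1-\bar y_l).
\]
These sums are the probabilities that exactly one, or exactly two, of a family of independent events occur. They are thus at most $1$. The block-diagonal part of the Hessian has norm at most $C$.

All registers in $f_j$ have $w_k$ within a factor $2$ of $w_{\beta_j}$. Consequently,
\begin{equation}\label{eq:fj}
\|\nabla f_j(\omega;u)\|\le C\varepsilon_j\|u\|,\qquad \|\nabla^2f_j\|\le C\ell/R_{\beta_j}\le C\ell q_j.
\end{equation}

Call register $k$ \emph{near} if $\|z_k-u_k\|<1/4$. Call epoch $j$ \emph{active} at $\omega$ if $\alpha_j$ is near, while neither $\beta_j$ nor any $\alpha_i$ appearing in $\Pi_j$ is near. If $j$ is not active, $f_j(\cdot\,;u)$ vanishes in a neighborhood of $\omega$. Each class has at most one active epoch, and different classes involve disjoint registers. By \eqref{eq:fj}, every $F_m$ is therefore $C\ell$-smooth. We choose $C_0$ so that $C\ell\le L_c$.

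Next, $\varepsilon_j/q_j\le\ell w_{\beta_j}\le2\varepsilon_j/q_j$. Summing a geometric series over the classes gives
\[
\|\nabla F_m-\nabla F\|\le C\max_{j\text{ active}}\varepsilon_j/q_j,
\]
with an empty maximum equal to $0$. An active epoch has $\beta_j\ge k^*$. Hence \eqref{eq:c2} and \eqref{eq:big} yield
\[
\|\nabla F_m\|^2\le2\|\nabla F\|^2+Cc_0\big(\kappa_1+\kappa_2\|\nabla F\|^2\big).
\]
As $\kappa_2\ge4$, Assumption~\ref{as}.3 holds once $Cc_0\le1/2$.

To define the oracle, let $\xi$ be uniform on $[0,1]^d$, and let $j$ be the last active epoch at $\omega$. If there is none, or if $m\notin\cS_j$, the oracle returns $\nabla F_m(\omega)$. Otherwise put $\pi_j=1/(1+8n_j)$ and $\tilde u_i=(u_{\beta_j})_i\mathbf 1\{\xi_i\le\pi_j\}/\pi_j$, and return
\[
g_m(\omega;\xi)=\nabla F_m(\omega)+q_j^{-1}\nabla f_j(\omega;\tilde u-u_{\beta_j}).
\]
This is unbiased by linearity. Since $\E\|\tilde u-u_{\beta_j}\|^2=8n_j$, \eqref{eq:fj} and \eqref{eq:c3} bound its variance by $Cc_0\sigma_1\le\sigma_1$. Assumption~\ref{as} thus holds for every choice of keys.

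\subsection{What an Algorithm Can Learn}

Draw all signs of all keys independently and uniformly. At the start of epoch $j$, \emph{disclose} every $u_k$ with $k<\beta_j$. At each query by a client of $\cS_j$ in epoch $j$, also disclose the coordinates $i$ of $u_{\beta_j}$ with $\xi_i\le\pi_j$. Which coordinates are disclosed depends only on the samples. During epoch $j$, the coordinates of $u_{\beta_j}$ are disclosed independently, each with probability at most $n_j\pi_j\le1/8$. By Hoeffding's inequality, with probability at least $1-Je^{-d/32}$, no epoch $j$ discloses more than $d/4$ coordinates of $u_{\beta_j}$. Condition on such samples and on the algorithm's randomness.

Call a query in epoch $j$ \emph{safe} if $\|z_k-u_k\|>1/2$ for all $k\ge\beta_j$. In a neighborhood of a safe query:
\begin{itemize}
\item $y_k=\bar y_k=0$ for $k\ge\beta_j$, so $\theta_{\beta_j}=y_{\alpha_j}$ and $\theta_k=0$ for $k>\beta_j$;
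\item $f_i=0$ for $i>j$, and $f_i$ involves only disclosed keys for $i<j$;
\item $f_j=-E_{\beta_j}y_{\alpha_j}\chi_{\beta_j}\langle u_{\beta_j},z_{\beta_j}\rangle$, which is exactly the part of $F$ that involves $u_{\beta_j}$.
\end{itemize}
There, $F_m$ equals $\mathbf 1\{m\in\cS_j\}f_j/q_j$ plus a function determined by the keys $u_k$ with $k<\beta_j$. These keys also determine the active epochs. If $j$ is active, it is the last active epoch, and the answer to a client of $\cS_j$ involves $u_{\beta_j}$ only through $\tilde u$. If $j$ is inactive or $m\notin\cS_j$, the answer does not involve $u_{\beta_j}$. The answer to a safe query is therefore given by a fixed formula in the query, the sample and the disclosed coordinates.

Consider the simulated run in which this formula answers every query, safe or not. Treat the output as a final, unanswered query of epoch $J$. In this run each query depends only on coordinates disclosed before it, and the other signs remain independent and uniform.

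Fix a query in epoch $j$ and an index $k\ge\beta_j$. Each coordinate with $(z_k)_i(u_k)_i\le0$ contributes at least $1/d$ to $\|z_k-u_k\|^2$. So $\|z_k-u_k\|\le1/2$ allows at most $d/4$ such coordinates. At least $3d/4$ coordinates are undisclosed, and each has this property independently with probability at least $1/2$. By Hoeffding's inequality, $\Pr(\|z_k-u_k\|\le1/2)\le e^{-d/32}$.

Let $T$ be the total number of queries, and choose $d$ so that $(J+N(T+1))e^{-d/32}\le1/2$. With probability at least $1/2$, all simulated queries and the output are safe. On this event the real and simulated runs coincide, by induction over the queries. Every tail register of the output then has $\theta_k=0$ and $\Phi_k\ge7/2$. Hence
\[
\E F(\hat\omega)-F^*\ge\frac12\cdot\frac72\lceil c_0\kappa\rceil\frac{\varepsilon_J^2}{\ell}\ge\frac{c_0\varepsilon_J^2}{\rho}.
\]
This is an average over the keys, so some fixed choice of keys satisfies the same bound. Lemma~\ref{le:hard} and Theorem~\ref{th:low} follow.

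\end{document}
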